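\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bk}{\bar\kappa}
\begin{document}

\title{The $\chi^2$-Utility of Many Records Under One $\alpha$-Lift Budget: Exact Asymptotics and Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an agent who holds $n$ independent records of useful data, each correlated with hidden private data. The agent publishes one message, whose $\alpha$-lift about the entire private sequence must never exceed $e^\epsilon$. We determine the largest achievable $\chi^2$-information $V_n$ up to a factor $1+o(1)$. The result covers every fixed $\epsilon>0$, every $\alpha\in(1,\infty)$, and every leakage matrix satisfying a mild regularity condition. For one record and a small budget, the optimum is known to be governed by a singular value. For many records, the leakage matrix enters only through the $\alpha$-lifts of the unprotected useful letters. We prove that $V_n\sim c_n(e^{\alpha\epsilon}-1)^{(2-1/\kappa)/\alpha}R^n$, where $R>1$ and $\kappa$ are the value and the minimizer of an explicit scalar problem. There are three phases. In the two outer phases $c_n$ is an explicit constant, and in the middle phase it has order $n^{-1/(2\kappa)}$. The optimum is attained asymptotically by randomized response, by short lists obtained from a bin packing, or by long Poisson lists. All three constructions satisfy the privacy constraint for every output.
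\end{abstract}

\section{Introduction}
In this paper, the useful data are a sequence $\bY=(Y_1,\ldots,Y_n)$ and the private data are a sequence $\bX=(X_1,\ldots,X_n)$, where the pairs $(X_i,Y_i)$ are independent and identically distributed (i.i.d.). An agent who sees only $\bY$ discloses a random variable $U$. Utility is the Pearson $\chi^2$-information between $\bY$ and $U$. Privacy requires every output to have $\alpha$-lift at most $e^\epsilon$ about $\bX$.

Zamani, Zarrabian, Sadeghi, and Skoglund \cite{source} posed this problem for a single pair. For an invertible leakage matrix, they showed that the optimum is asymptotic to $2\epsilon\sigma_{\max}^2(W)/(\alpha-1)$ as $\epsilon\downarrow0$, where $W$ is a normalized inverse of the leakage matrix. Their theorem applies to $n$ records, but only on a range of budgets that shrinks exponentially with $n$. We ask what happens when the budget stays fixed and the number of records grows.

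\subsection{Related works}
The $\alpha$-lift was introduced in \cite{ding}, together with a watchdog mechanism that merges high-risk letters. A heuristic algorithm for mutual-information utility is given in \cite{zarab}. The singular-vector method of \cite{source} continues the local analysis of point-wise $\chi^2$-privacy in \cite{strong}.

In \cite{wang}, $\chi^2$-utility is maximized under an average $\chi^2$ constraint, which relaxes our constraint for $\alpha=2$. That work gives a spectral upper bound and a time-sharing lower bound. On product sources the two can differ exponentially, and time sharing with full disclosure violates the point-wise constraint. Binary vectors are studied under a guessing criterion, in the high-utility regime, in \cite{asoodeh}.

The closest techniques come from R\'enyi resolvability \cite{yutan,yu}. We borrow two ideas from that literature: bounding a R\'enyi divergence from below by its diagonal terms, and covering a distribution by a random list. The anti-contractivity inequalities of Yu \cite{yu} bound, on the exponential scale, a norm of one posterior in terms of its lift. For the doubly symmetric binary source and $\alpha\ge2$, they already give the growth rate in Example~\ref{ex:sym}. A mechanism must also have posteriors that average to the prior. For asymmetric sources this requirement can change the growth rate itself, as Example~\ref{ex:med} shows. Finally, we use the classical fact that items with a decreasing size density can be packed into bins without waste \cite{karmarkar,loulou}.

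\subsection{Contributions}
Let $\ell_a$ be the $\alpha$-lift caused by disclosing the letter $Y=a$ without protection. Put $\bk=(\alpha-1)/(\alpha-2)$ for $\alpha>2$ and $\bk=\infty$ for $\alpha\le2$. Theorem~\ref{thm:main} shows that the optimal utility satisfies
\begin{align}
V_n\sim c_n\,(e^{\alpha\epsilon}-1)^{(2-1/\kappa)/\alpha}R^n,\qquad
R=\min_{1\le k\le\bk}\Bigl(\sum_aP_Y(a)^{1-k}\ell_a^{1-2k}\Bigr)^{1/k},
\label{intro}
\end{align}
where $\kappa$ is the minimizer, and it identifies $c_n$. The result has three consequences. First, every positive budget yields exponentially large utility, at a rate that does not depend on the budget, even when perfect privacy yields none. Second, two regular leakage matrices with the same $P_Y$ and the same numbers $\ell_a$ have asymptotically equal utilities, whatever their singular values and null spaces. Third, the dependence on the budget changes as $\kappa$ passes through the phases $\kappa=1$, $1<\kappa<\bk$, and $\kappa=\bk$. To our knowledge, neither the rate for general sources nor the prefactor was known.

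\section{System Model and Problem Formulation}
Let $P_{XY}$ be a distribution on finite alphabets $\mathcal X\times\mathcal Y$ with positive marginals. The alphabets may have different sizes. We fix $\alpha\in(1,\infty)$ and $\epsilon>0$ and use natural logarithms. Limits are taken as $n\to\infty$, and $\sim$ means that the ratio tends to one. We set $1/\infty=0$.

We write $a$ for a letter of $\mathcal Y$, $y$ for a sequence in $\mathcal Y^n$, and $P$ for the law of $\bY$. For a function $f$ on $\mathcal X^n$, let $\langle f\rangle=\E f(\bX)$ and $\|f\|_r=\langle|f|^r\rangle^{1/r}$. Define $h_y(x)=P_{\bX|\bY}(x|y)/P_{\bX}(x)$. For a nonnegative vector $m$ on $\mathcal Y^n$, put
\[
|m|\triangleq\sum_ym(y),\qquad h_m\triangleq\sum_ym(y)h_y .
\]
Then $\langle h_m\rangle=|m|$ and $h_P\equiv1$. Under the Markov chain $\bX-\bY-U$, an output with posterior $q_u=P_{\bY|U=u}$ has $\alpha$-lift $\|h_{q_u}\|_\alpha$. The design problem is
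\begin{subequations}\label{problem}
\begin{align}
V_n\triangleq\sup_{P_{U|\bY}}\ \ &\chi^2(\bY;U)=\E\sum_y\frac{q_U(y)^2}{P(y)}-1,\\
\text{subject to:}\ \ &\|h_{q_u}\|_\alpha\le e^\epsilon\quad\text{for all }u.\label{privacy}
\end{align}
\end{subequations}
Countable output alphabets are allowed, and the supremum is attained on a finite one \cite[Proposition~1]{source}. We use the notation
\[
b\triangleq e^{\alpha\epsilon}-1,\quad B\triangleq b^{1/\alpha},\quad
\ell_y\triangleq\|h_y\|_\alpha,\quad \mu_y\triangleq P(y)\ell_y,\quad \gamma_y\triangleq P(y)\ell_y^2 .
\]
Each of $h_y,\ell_y,\mu_y,\gamma_y$ is the product of its single-letter versions $h_a,\ell_a,\mu_a,\gamma_a$ along $y$.

Throughout, the source is assumed \emph{regular}, meaning that
\begin{itemize}
\item[(A1)] no column $P_{X|Y=a}$ equals $P_X$, and
\item[(A2)] for at least one letter $a$, the function $h_a$ takes two distinct positive values.
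\end{itemize}
By (A1), $\ell_{\min}\triangleq\min_a\ell_a>1$. Every invertible leakage matrix with positive entries and $|\mathcal Y|\ge2$ gives a regular source, as in both examples of \cite{source}. Invertibility is not required.

\begin{remark}\label{rem:local}
Suppose that $P_{X|Y}$ is invertible, and let $W=D_Y^{-1/2}P_{X|Y}^{-1}D_X^{1/2}$, where $D_X,D_Y$ are the diagonal matrices of the marginals. By \cite[Theorem~1]{source}, one record with budget $\epsilon_i$ has utility at most $C\epsilon_i$ for a constant $C$. Lifts and the quantity $1+\chi^2$ both multiply over independent releases. Protecting the records separately therefore gives utility at most $e^{C\epsilon}-1$, for every $n$. A joint release with a binary output gives at most $1$.
\end{remark}

\section{Main Results}
We first derive necessary conditions on a feasible mechanism and then construct mechanisms that meet them. The only use of (A2) is in the following lemma.

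\begin{lemma}[Lower-order moments]\label{lem:interp}
Let $1<r<\alpha$ and $\theta=(r-1)/(\alpha-1)$. There is a constant $\tau_r<1$ such that every $T\ge0$ jointly distributed with $\bY$ satisfies
\[
\E\bigl[T^{r-1}\|h_{\bY}\|_r^r\bigr]\le\tau_r^n\bigl(\E[T^{\alpha-1}\ell_{\bY}^\alpha]\bigr)^\theta .
\]
\end{lemma}
\begin{proof}
Put $e_y=\|h_y\|_r^r/\ell_y^{\alpha\theta}$, which is multiplicative. Since $r=\theta\alpha+(1-\theta)$ and $\langle h_a\rangle=1$, H\"older's inequality gives $e_a\le1$, strictly for the letter in (A2). The left side equals $\E[(T^{\alpha-1}\ell_{\bY}^\alpha)^\theta e_{\bY}]$. A second application of H\"older's inequality gives the claim with $\tau_r=(\sum_aP_Y(a)e_a^{1/(1-\theta)})^{1-\theta}$.
\end{proof}

Inequality \eqref{crude} below is the diagonal bound familiar from resolvability \cite{yutan}. Its refinement \eqref{fine} replaces $e^{\alpha\epsilon}$ by $e^{\alpha\epsilon}-1$, which is needed for exact constants. We write $\delta_y$ for a unit mass at $y$.

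\begin{lemma}[Diagonal bounds]\label{lem:diag}
Let $m\ge\sum_it_i\delta_{y_i}$ be a nonnegative vector, where $t_i\ge0$, and let $1\le r\le\alpha$. Then
\begin{align}
\sum_i(t_i\ell_{y_i})^\alpha&\le\|h_m\|_\alpha^\alpha,\label{crude}\\
\sum_i(t_i\ell_{y_i})^\alpha&\le\|h_m\|_\alpha^\alpha-1-\alpha(|m|-1)+\alpha\sum_it_i^r\|h_{y_i}\|_r^r.\label{fine}
\end{align}
Moreover, there are numbers $B_n\downarrow B$ such that, for every feasible mechanism, $\zeta\triangleq q_U(\bY)\ell_{\bY}/B_n$ satisfies
\begin{align}
\zeta\le1,\qquad \sum_y\mu_y\E[\zeta^{\alpha-1}\mid\bY=y]\le B_n,\qquad
1+\chi^2(\bY;U)=B_n\sum_y\frac{\E[\zeta\mid\bY=y]}{\ell_y}.\label{zeta}
\end{align}
\end{lemma}
\begin{proof}
Superadditivity of $t^\alpha$ gives \eqref{crude}. The function $\psi(t)=\max\{t^\alpha-\alpha t,0\}$ is also nondecreasing and superadditive, because $\psi(t)/t$ is nondecreasing. Furthermore,
\[
t^\alpha-\alpha t^r\le\psi(t)\le t^\alpha-1-\alpha(t-1).
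\]
For the first inequality, the left side is nonpositive when $t\le1$, and $t^r\ge t$ otherwise. For the second, the right side is nonnegative by convexity and exceeds $t^\alpha-\alpha t$. Averaging $\sum_i\psi(t_ih_{y_i})\le\psi(h_m)$ over $\bX$ proves \eqref{fine}.

Now let $T=q_U(\bY)$. By \eqref{crude}, $T\le e^\epsilon\ell_{\min}^{-n}$ and
\[
\E[T^{\alpha-1}\ell_{\bY}^\alpha]=\E\sum_y(q_U(y)\ell_y)^\alpha\le1+b.
\]
Using \eqref{fine} with $m=q_u$, one term, and $r=1$ gives $(T\ell_{\bY})^\alpha\le b+\alpha e^\epsilon\ell_{\min}^{-n}$. Using it with all terms and $r=(1+\alpha)/2$, averaging over $U$, and applying Lemma~\ref{lem:interp} gives
\begin{align}
\E[T^{\alpha-1}\ell_{\bY}^\alpha]\le b+\alpha\tau_r^n\sqrt{1+b}.\label{average}
\end{align}
Let $B_n^\alpha$ be the larger of these two bounds. The identity in \eqref{zeta} follows from $1+\chi^2(\bY;U)=\E[T/P(\bY)]$.
\end{proof}

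The constructions use two elementary estimates. For $p\ge1$ and $x_0,\ldots,x_N\ge0$, the mean value theorem applied at the largest $x_i$ gives
\begin{align}
\Bigl(\sum_ix_i\Bigr)^p\le\sum_ix_i^p+p(N+1)^{p-1}\sum_{i\ne j}x_i^{p-1}x_j.\label{cross}
\end{align}
Also, uniformly over the functions $F=th_y$ with $0\le t\ell_y\le B$,
\begin{align}
\langle F\rangle\le B\ell_{\min}^{-n},\qquad\langle F^{\alpha-1}\rangle=o(1).\label{small}
\end{align}
The second bound follows from the first by Jensen's inequality when $\alpha\le2$, and by interpolation between $\|F\|_1$ and $\|F\|_\alpha\le B$ when $\alpha>2$.

\begin{proposition}[Randomized response]\label{prop:rr}
Define the fractional knapsack value
\[
K_n\triangleq\max\Bigl\{B\sum_y\frac{g_y}{\ell_y}:\ 0\le g_y\le1,\ \sum_yg_y\mu_y\le B\Bigr\}.
\]
Then $1+V_n\ge(1-o(1))K_n$. If $\alpha\le2$, then $1+V_n\sim K_n$.
\end{proposition}
\begin{proof}
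Take an optimal $g$ and fix $B'\in(0,B)$. Given $\bY=y$, release $y$ with probability $g_yB'/B$. Otherwise release an independent decoy, equal to $u\in\mathcal Y^n$ with probability $\beta_u=g_u\mu_u/B$ and to a new symbol $\perp$ with the remaining probability. Put $t_u=B'/\ell_u$ and $m_0(y)=P(y)(1-g_yB'/B)$. Then
\[
P_{U\bY}(u,\cdot)=\beta_u(m_0+t_u\delta_u),
\]
and the posterior of $\perp$ is proportional to $m_0$. We have $h_{m_0}\le1$ and $|m_0|=1-\sum_u\beta_ut_u=1-o(1)$. By \eqref{cross} and \eqref{small}, $\|1+t_uh_u\|_\alpha^\alpha\le1+B'^\alpha+o(1)$ uniformly in $u$. Hence all outputs are feasible for large $n$, and
\[
1+V_n\ge(1-o(1))\sum_u\frac{\beta_ut_u^2}{P(u)}=(1-o(1))(B'/B)^2K_n.
\]
Let $B'\uparrow B$. If $\alpha\le2$, then $\zeta\le\zeta^{\alpha-1}$ in \eqref{zeta}. Thus $g_y=(B/B_n)\E[\zeta\mid\bY=y]$ is admissible, and $1+V_n\le(B_n/B)^2K_n$.
\end{proof}

For $\alpha>2$ it can be better to place several candidates in one output. A random list of candidates may violate \eqref{privacy} with small probability. The next lemma removes such failures at a negligible cost.

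\begin{lemma}[Exact feasibility]\label{lem:repair}
For each $n$, let $m$ be a countably valued nonnegative random vector with $\E m=P$. Suppose that $\E\|h_m\|_\alpha^\alpha=O(1)$, that $|m|\to1$ in probability, and that $\Pr(\|h_m\|_\alpha^\alpha\le1+b')\to1$ for some fixed $b'<b$. Then, for any random variables $0\le S\le\sum_ym(y)^2/P(y)$ with finite second moments,
\[
1+V_n\ge\E S-o\bigl(\sqrt{\E S^2}\bigr).
\]
\end{lemma}
\begin{proof}
There are events $\mathcal G$, determined by $m$ and of probability tending to one, on which $|m|=1+o(1)$ uniformly and $\|h_m\|_\alpha\le e^\epsilon|m|$. By H\"older's inequality,
\[
\eta\triangleq\E[\|h_m\|_\alpha;\mathcal G^c]/(e^\epsilon-1)\to0.
\]
For each value $u$ taken by $m$ on $\mathcal G$, create an output with $P_{U\bY}(u,\cdot)=(1-\eta)\Pr(m=u)\,u$. Its posterior $u/|u|$ is feasible. Assign the remaining mass $m_\perp=\eta P+(1-\eta)\E[m;\mathcal G^c]$ to one more output. This output is feasible too, since
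\[
\|h_{m_\perp}\|_\alpha\le\eta+\eta(e^\epsilon-1)\le e^\epsilon|m_\perp|.
\]
Consequently $1+V_n\ge(1-\eta)\E[S/|m|;\mathcal G]$. Finally, $\E[S;\mathcal G^c]\le(\E S^2\Pr(\mathcal G^c))^{1/2}$.
\end{proof}

\begin{lemma}[Poisson lists]\label{lem:poisson}
For each $n$, let $\mathcal A\subseteq\mathcal Y^n$ and let $t_y>0$ for $y\in\mathcal A$. Suppose that
\[
\max_{y\in\mathcal A}t_y\ell_y\to0,\qquad\sum_{y\in\mathcal A}P(y)t_y^{\alpha-1}\ell_y^\alpha\to b_0<b.
\]
Let $N_y$ be independent Poisson variables with means $P(y)/t_y$. Set $m(y)=t_yN_y$ on $\mathcal A$ and $m(y)=P(y)$ elsewhere. Then $m$ satisfies the hypotheses of Lemma~\ref{lem:repair}.
\end{lemma}
\begin{proof}
Clearly $\E m=P$ and $\operatorname{Var}|m|\le\max t_y\to0$. Put $t_y=0$ outside $\mathcal A$, and for $1<r\le\alpha$ define
\[
\Sigma_r=\sum_{y\in\mathcal A}N_yt_y^r\|h_y\|_r^r,\qquad
\Lambda_r=\E\Sigma_r=\E\bigl[t_{\bY}^{r-1}\|h_{\bY}\|_r^r\bigr].
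\]
Then $\Lambda_\alpha\to b_0$, while $\Lambda_r\to0$ for $r<\alpha$ by Lemma~\ref{lem:interp}. Take $(\bX,\bY)$ independent of $m$, and let $F=h_m(\bX)$ and $Z=t_{\bY}h_{\bY}(\bX)$. We have $\E F=1$ and $\E Z^{r-1}=\Lambda_r$. The Poisson identity $\E[Nf(N)]=\E N\cdot\E f(N+1)$ gives
\[
\E F^r=\E(F+Z)^{r-1}.
\]

We claim that $\E F^r\le1+\Lambda_r+o(1)$ for $1<r\le\alpha$. For $r\le2$, use subadditivity of $t^{r-1}$ and $\E F^{r-1}\le1$. For $r>2$, assume the claim for orders up to $r-\frac12$, and set $p=r-1>1$. Then $\E F^p\le1+o(1)$, $\E F^{p+1/2}=O(1)$, and $\E Z^s\to0$ for $0<s<p$. H\"older's inequality bounds $\E[F^{p-1}Z]$ and $\E[FZ^{p-1}]$ by products of powers of $\E F^{p+1/2}$ and $\E Z^s$, with
\[
s=\frac{2p+1}{3}\qquad\text{and}\qquad s=\frac{(p-1)(2p+1)}{2p-1},
\]
respectively. Both values are less than $p$, so both expectations tend to zero. Now \eqref{cross} gives the claim for $r$, completing the induction.

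Fix $r\in(1,\alpha)$ and let
\[
\Gamma=\|h_m\|_\alpha^\alpha-1-\alpha(|m|-1)+\alpha\Sigma_r-\Sigma_\alpha.
\]
By \eqref{fine}, $\Gamma\ge0$. The claim gives $\E\|h_m\|_\alpha^\alpha\le1+\Lambda_\alpha+o(1)$, so $\E\Gamma\to0$. Also $\operatorname{Var}\Sigma_\alpha\le\Lambda_\alpha\max(t_y\ell_y)^\alpha\to0$. It follows that $\|h_m\|_\alpha^\alpha\to1+b_0$ in probability.
\end{proof}

We next define the parameters of the main theorem. For $1\le k<\infty$, let
\[
R(k)\triangleq\Bigl(\sum_a\mu_a\gamma_a^{-k}\Bigr)^{1/k},\qquad
Q_k(a)\triangleq\mu_a\bigl(R(k)\gamma_a\bigr)^{-k},
\]
and let $R(\infty)=1/\min_a\gamma_a$. Denote by $d(k)$ and $v(k)$ the mean and variance of $\log(R(k)\gamma_a)$ under the distribution $Q_k$. Let $\mu_*$ be the sum of $\mu_a$ over the letters that minimize $\gamma_a$. Direct calculation gives
\[
(\log R(k))'=-\frac{d(k)}k,\qquad kd(k)=\sum_aQ_k(a)\log\frac{\mu_a}{Q_k(a)},\qquad (kd(k))'=-kv(k).
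\]
If $\gamma_a$ is constant, then $kd(k)=\log\mu_*>0$. Otherwise $kd(k)$ decreases strictly to $\log\mu_*$. Hence $R(k)$ has a unique minimizer $\kappa$ on $[1,\bk]$. We write $R,Q,d,v$ for the values at $\kappa$. The possible cases are
\begin{align}
\kappa=1,\ d\le0;\qquad 1<\kappa<\bk,\ d=0;\qquad \kappa=\bk<\infty,\ d\ge0;\qquad \kappa=\infty,\ \mu_*\ge1.\label{cases}
\end{align}
Whenever $d=0$, we have $v>0$.

The constant in the middle phase is the value of a packing problem. Given a measure $\nu$ on $\mathbb R$, a \emph{$\nu$-packing} is a random finite list of pairs $(s_i,z_i)\in\mathbb R\times(0,1]$ such that
\[
\sum_iz_i^\alpha\le1\ \text{ always},\qquad\E\sum_iz_i\delta_{s_i}\le\nu .
\]
Let $\mathcal V(\nu)$ be the supremum of $\E\sum_iz_i^2e^{-s_i}$ over all $\nu$-packings. For $1<\kappa<\bk$, define
\[
J_0\triangleq\frac1\kappa+\frac1{\bk-\kappa},\qquad J_1\triangleq\frac1{\kappa-1}+\frac1{\bk-\kappa}.
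\]
For a span $\Delta>0$ and an offset $w\in\mathbb R$, define also
\[
\nu^{\rm c}(ds)\triangleq\frac{e^{\kappa s}}{J_0}\,ds,\qquad
\nu^w\triangleq\frac\Delta{J_0}\sum_{s\in w+\Delta\mathbb Z}e^{\kappa s}\delta_s,\qquad
\Phi(w)\triangleq\mathcal V(\nu^w).
\]

\begin{proposition}[Packing value]\label{prop:pack}
We have $\mathcal V(\nu^{\rm c})=J_1/J_0$. The function $\Phi$ is positive, finite, continuous, and $\Delta$-periodic.
\end{proposition}
\begin{proof}
Let $\lambda=1-1/\bk$. The maximum $\varphi(s)$ of $ze^{-s}-\lambda z^{\alpha-1}$ over $z\in[0,1]$ is attained at
\[
z_*(s)=\begin{cases}\min\{1,e^{-s/(\alpha-2)}\},&\alpha>2,\\ \mathbf 1\{s\le0\},&\alpha\le2.\end{cases}
\]
Summing $z_i^2e^{-s_i}\le\lambda z_i^\alpha+z_i\varphi(s_i)$ gives $\mathcal V(\nu)\le\lambda+\int\varphi\,d\nu$. This is finite for $\nu^{\rm c}$ and $\nu^w$ because $1<\kappa<\bk$. Integration gives
\begin{align}
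\int z_*^{\alpha-1}d\nu^{\rm c}=1,\qquad\int z_*e^{-s}d\nu^{\rm c}=J_1/J_0,\label{integrals}
\end{align}
so $\mathcal V(\nu^{\rm c})\le J_1/J_0$.

For equality, it suffices to find a packing by pairs $(s,z_*(s))$ whose first coordinates have mean counting measure $\nu^{\rm c}/z_*$ on $\{z_*>0\}$. Call $x=z_*(s)^\alpha$ the size of a pair. The pairs with $s\le0$ have size one and form singleton lists. For $\alpha\le2$ there are no other pairs. For $\alpha>2$, the sizes of the other pairs have a decreasing density $f_0$ on $(0,1)$, proportional to $x^{-1-(\kappa(\alpha-2)+1)/\alpha}$.

We use the matching argument for decreasing densities \cite{karmarkar,loulou}. Suppose that $f_j\ge0$ is nonincreasing on $(0,2^{-j})$. For $x\in(2^{-j-1},2^{-j})$, form the list with $2^j$ pairs of size $x$ and $2^j$ pairs of size $2^{-j}-x$, and give it weight $2^{-j}f_j(x)\,dx$. This exhausts $f_j$ on the upper half of the interval. On the lower half it leaves $f_{j+1}(x)=f_j(x)-f_j(2^{-j}-x)$, which is again nonnegative and nonincreasing. Iterating uses all of $f_0$. Every list has total size one, so the total weight of the lists equals the total size, which is one by \eqref{integrals}. The weights therefore define the required packing.

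Positivity of $\Phi$ follows by using a single pair, and periodicity is immediate. Translate a $\nu^w$-packing by $x$ and keep the list with probability $\min\{1,e^{\kappa x}\}$, emptying it otherwise. The result is a $\nu^{w+x}$-packing. Thus $\Phi(w+x)\ge e^{-\kappa|x|}\Phi(w)$ for all $w$ and $x$, which proves continuity.
\end{proof}

Put $\xi_a=\log(R\gamma_a)$ and $\xi_y=\sum_i\xi_{y_i}$. We call the source \emph{lattice} if the differences $\xi_a-\xi_{a'}$ all lie in $\Delta\mathbb Z$ for some $\Delta>0$. When they are not all zero, $\Delta$ denotes the largest such number.

\begin{theorem}[Exact asymptotics]\label{thm:main}
For every regular source, every $\alpha\in(1,\infty)$, and every $\epsilon>0$, we have $R>1$ and
\begin{align}
V_n\sim c_n\,B^{2-1/\kappa}R^n,\label{main}
\end{align}
where $c_n$ is as follows.
\begin{enumerate}
\item[(a)] If $\kappa=1$ or $\kappa=\bk<\infty$, then $c_n=1$ when $d\ne0$, and $c_n=2^{-1/\kappa}$ when $d=0$.
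\item[(b)] If $\kappa=\infty$, then $c_n=1$ when $\mu_*>1$. When $\mu_*=1$, we have $c_n=\min\{1,\rho+(1-\rho)/B\}$, where $\rho<1$ is the ratio of the two smallest distinct values of $\gamma_a$.
\item[(c)] If $1<\kappa<\bk$ and the source is not lattice, then
\[
c_n=\frac{J_1}{J_0}\Bigl(\frac{J_0}{\sqrt{2\pi vn}}\Bigr)^{1/\kappa}.
\]
For a lattice source, the factor $J_1/J_0$ is replaced by $\Phi(n\xi_a-\omega_n)$, where $a$ is any letter and $\omega_n\triangleq\kappa^{-1}\log(B\sqrt{2\pi vn}/J_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Steps 1--7 prove \eqref{main} with $1+V_n$ on the left. Step 8 shows that the added $1$ is negligible.

\emph{1) Change of measure.}
Suppose $\kappa<\infty$. The definitions give
\[
\mu_y=Q^n(y)e^{\kappa\xi_y},\qquad \ell_y^{-1}=R^nQ^n(y)e^{(\kappa-1)\xi_y},\qquad\gamma_y^{-1}=R^ne^{-\xi_y}.
\]
Fix an optimal mechanism and the function $\zeta$ of $(U,\bY)$ from Lemma~\ref{lem:diag}. Let $\tilde\E$ denote expectation when the same channel is fed with $\bY\sim Q^n$, and write $\xi=\xi_{\bY}$. Then \eqref{zeta} becomes
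\begin{align}
1+V_n=B_nR^n\,\tilde\E[\zeta e^{(\kappa-1)\xi}],\qquad\tilde\E[\zeta^{\alpha-1}e^{\kappa\xi}]\le B_n,\qquad\zeta\le1.\label{tilted}
\end{align}
Under $Q^n$, the variable $\xi$ is an i.i.d.\ sum with mean $nd$ and variance $nv$. Let $p_*=1$ if $d\ne0$ and $p_*=1/2$ if $d=0$. Consider thresholds $x_n=O(\log n)$. By \eqref{cases}, the law of large numbers, and the central limit theorem, $Q^n(\xi\le x_n)\to p_*$ when $\kappa=1$, and $Q^n(\xi\ge x_n)\to p_*$ when $\kappa=\bk$.

\emph{2) The case $\kappa=1$.}
By \eqref{tilted}, $\tilde\E[\zeta^{\alpha-1};\xi>\log n]\le B_n/n$. Since $\zeta$ is bounded, $\tilde\E[\zeta;\xi>\log n]\to0$. Thus $1+V_n\le(p_*+o(1))BR^n$. Conversely, $g_y=\mathbf 1\{\xi_y\le\log B\}$ is admissible in Proposition~\ref{prop:rr} and has value $BR^nQ^n(\xi\le\log B)\sim p_*BR^n$.

\emph{3) The case $\kappa=\bk<\infty$.}
Here $\kappa$ and $\alpha-1$ are conjugate exponents, and $B^{2-1/\kappa}=b^{1/(\alpha-1)}$. Splitting at $\xi=-\log n$ and using H\"older's inequality gives
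\[
\tilde\E[\zeta e^{(\kappa-1)\xi}]\le n^{1-\kappa}+Q^n(\xi\ge-\log n)^{1/\kappa}B_n^{1-1/\kappa}.
\]
This proves the upper bound. For the lower bound, fix $b_0\in(0,b)$ and take
\[
\mathcal A=\{y:\xi_y\ge\log n\},\qquad t_y=(b_0/p_*)^{1/(\alpha-1)}\,e^{-(\kappa-1)\xi_y}/\ell_y.
\]
Then $\max_{\mathcal A}t_y\ell_y\to0$ and $\sum_{\mathcal A}P(y)t_y^{\alpha-1}\ell_y^\alpha=b_0Q^n(\mathcal A)/p_*\to b_0$, so Lemma~\ref{lem:poisson} applies. In Lemma~\ref{lem:repair}, use $S=\sum_{\mathcal A}N_yt_y^2/P(y)$. Its mean is
\[
\E S=\sum_{y\in\mathcal A}t_y\sim p_*^{1/\kappa}b_0^{1/(\alpha-1)}R^n.
\]
On $\mathcal A$ we have $t_y^2/P(y)=(t_y\ell_y)^2R^ne^{-\xi_y}=o(R^n)$ uniformly, so $\operatorname{Var}S=o(R^{2n})$. Hence $1+V_n\ge(1-o(1))\E S$. Let $b_0\uparrow b$.

\emph{4) The case $\kappa=\infty$.}
Now $\alpha\le2$, so $1+V_n\sim K_n$. The knapsack objective is $B\sum_yg_y\mu_y/\gamma_y$, and it is maximized by taking sequences in increasing order of $\gamma_y$. Those with $1/\gamma_y=R^n$ have total $\mu$-mass $\mu_*^n$. If $\mu_*>1$, they eventually fill the capacity $B$, and $K_n=B^2R^n$. If $\mu_*=1$, any remaining capacity is filled at the next level, $1/\gamma_y=\rho R^n$, whose mass grows linearly in $n$. This gives (b).

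\emph{5) The limiting measure in the middle phase.}
Let $1<\kappa<\bk$, and define
\[
s_y=\xi_y-\omega_n,\qquad M_n=B^2R^ne^{-\omega_n},\qquad\nu_n=\sum_y\frac{\mu_y}B\,\delta_{s_y}.
\]
Then $M_n=B^{2-1/\kappa}R^n(J_0/\sqrt{2\pi vn})^{1/\kappa}$, and
\begin{align}
\frac{B^2}{\gamma_y}=M_ne^{-s_y},\qquad
\nu_n(ds)=\frac{e^{\kappa s}}{J_0}\sqrt{2\pi vn}\;Q^n(\xi-\omega_n\in ds).\label{scale}
\end{align}
We use the local limit theorem for centered i.i.d.\ sums with variance $v>0$ per term. In the nonlattice case \cite{stone}, it states that for each bounded interval $I$,
\[
\sqrt{2\pi vn}\,Q^n(\xi\in x+I)=|I|e^{-x^2/(2vn)}+o(1)
\]
uniformly in $x$. In the lattice case \cite{gnedenko}, $\sqrt{2\pi vn}\,Q^n(\xi=x)=\Delta e^{-x^2/(2vn)}+o(1)$ uniformly over $x\in n\xi_a+\Delta\mathbb Z$. In both cases,
\begin{align}
\nu_n([j,j+1])\le Ce^{\kappa j}\quad\text{for all }n\text{ and }j\in\mathbb Z.\label{tails}
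\end{align}

Set $\nu=\nu^{\rm c}$ in the nonlattice case. In the lattice case, continuity of $\Phi$ allows us to work along subsequences on which $n\xi_a-\omega_n$ converges modulo $\Delta$ to some $w$, and we set $\nu=\nu^w$. Since $\omega_n=O(\log n)$, we get $\nu_n(I)\to\nu(I)$ for each bounded interval whose endpoints are not atoms of $\nu$. By Proposition~\ref{prop:pack}, it remains to prove that $(1+V_n)/M_n\to\mathcal V(\nu)$.

Fix $H>0$ and $\delta\in(0,1)$. Cover $[-H,H]$ by finitely many disjoint intervals of length at most $\delta$ whose endpoints are not atoms of $\nu$. Call those of positive $\nu$-measure \emph{cells}.

\emph{6) Upper bound in the middle phase.}
Draw $U$ from an optimal mechanism and put $z_y=q_U(y)\ell_y/B$. By \eqref{crude} and \eqref{scale},
\[
\sum_yz_y^\alpha\le C_0\triangleq\frac{1+b}b,\qquad\E\sum_yz_y\delta_{s_y}=\nu_n,\qquad\frac{1+V_n}{M_n}=\E\sum_yz_y^2e^{-s_y}.
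\]
We discard four groups of terms from the last expectation. By \eqref{tails}, those with $s_y<-H$ contribute at most $C_0^{1/\alpha}\int_{s<-H}e^{-s}d\nu_n=O(e^{-(\kappa-1)H})$. Next, fix $k\in(\kappa,\bk)$. Its conjugate exponent $k'$ satisfies $1+k'\ge\alpha$. By H\"older's inequality with weights $z_y$, the terms with $s_y>H$ contribute at most
\[
\Bigl(\int_{s>H}e^{-ks}d\nu_n\Bigr)^{1/k}\Bigl(\E\sum_yz_y^{1+k'}\Bigr)^{1/k'}=O\bigl(e^{-(1-\kappa/k)H}\bigr).
\]
Among the terms with $|s_y|\le H$, those outside the cells contribute $o(1)$. Those with $z_y<\delta$ contribute at most $C_H\delta$, where $C_H$ does not depend on $n$ or $\delta$.

At most $C_0\delta^{-\alpha}$ terms remain, and each has $q_U(y)\le e^\epsilon\ell_{\min}^{-n}$. Applying \eqref{fine} to them with $r=1$ shows that $\sum z_y^\alpha\le1+o(1)$, uniformly in $U$. Multiply each remaining $z_y$ by $1-\delta$, and replace $s_y$ by a draw from $\nu$ conditioned on its cell. For large $n$ this is a $\nu$-packing, because $(1-\delta)\nu_n(I)\le\nu(I)$ for every cell $I$. The remaining terms therefore contribute at most $(1-\delta)^{-2}e^\delta\mathcal V(\nu)$. Let $n\to\infty$, then $\delta\to0$, and then $H\to\infty$.

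\emph{7) Lower bound in the middle phase.}
Take any $\nu$-packing. Let $z_i'$ be $(1-\delta)z_i$ rounded down to a multiple of $\delta$. Keep the pairs for which $z_i'>0$ and $s_i$ lies in a cell $I_i$. There are at most $\delta^{-\alpha}$ of them. Given the list, draw sequences $y_i$ independently, with probabilities $\mu_y/(B\nu_n(I_i))$ on $\{y:s_y\in I_i\}$. Define
\[
t_i=\frac{Bz_i'}{\ell_{y_i}},\qquad m_1=\sum_it_i\delta_{y_i},\qquad m=P-\E m_1+m_1.
\]
If $s_y$ lies in the cell $I$, then $\E m_1(y)\le(1-\delta)P(y)\nu(I)/\nu_n(I)\le P(y)$ for large $n$. Thus $m\ge0$ and $\E m=P$. The vector $m$ takes finitely many values, and $|m|=1+o(1)$ uniformly by \eqref{small}.

Put $F_0=1$ and $F_i=t_ih_{y_i}$, so that $h_m\le\sum_{i\ge0}F_i$. By \eqref{cross},
\[
\|h_m\|_\alpha^\alpha\le1+(1-\delta)^\alpha b+O(1)\sum_{i\ne j}\langle F_i^{\alpha-1}F_j\rangle.
\]
Given the list, for $j\ge1$ and every $x$, the mean of $F_j(x)$ is
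\[
\frac{z_j'}{\nu_n(I_j)}\sum_{y:\,s_y\in I_j}P(y)h_y(x)\le\frac1{\nu_n(I_j)}=O(1).
\]
Conditional independence and \eqref{small} show that every cross term has expectation $o(1)$. By Markov's inequality, $m$ satisfies the hypotheses of Lemma~\ref{lem:repair}. Apply that lemma with
\[
S=\sum_i\frac{t_i^2}{P(y_i)}=M_n\sum_iz_i'^2e^{-s_{y_i}}=O(M_n).
\]
We obtain $\liminf(1+V_n)/M_n\ge e^{-\delta}\,\E\sum_iz_i'^2e^{-s_i}$, where the sum runs over the retained pairs. Almost surely no pair lies in a given $\nu$-null interval. Letting $\delta\to0$ and $H\to\infty$, Fatou's lemma therefore recovers the value of the original packing. This proves (c).

\emph{8) Exponential growth.}
The rate $R$ does not depend on $\epsilon$, and $c_n\le1$ for large $n$ in every case. Choose $\epsilon$ with $B<1$. Since $1+V_n\ge1$, the asymptotic formula just proved forces $R>1$. Hence $V_n\to\infty$ for every $\epsilon>0$, and \eqref{main} follows.
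\end{proof}

\subsection{Interpreting the phases}
An output can give a sequence $y$ posterior probability at most about $B/\ell_y$. To give $y$ this probability whenever it occurs, the mechanism must list $y$ in outputs of total probability about $\mu_y/B$. When $\kappa=1$, the sequences that dominate $\sum_y1/\ell_y$ are so rare that each can have its own output. When $1<\kappa<\bk$, they compete for output probability, and sequences with small $\gamma_y$ are served first. When $\kappa=\bk<\infty$, it is best to divide the budget of each output among very many candidates. Correspondingly, the power of $b$ in \eqref{intro} rises from $1/\alpha$ to $\min\{2/\alpha,1/(\alpha-1)\}$.

All phases occur for every $\alpha$. Let $P_Y=(1-p,p)$, and let $P_{X|Y}$ be a binary symmetric channel with crossover probability in $(0,\frac12)$. At $p=\frac12$, the numbers $\gamma_a$ are equal, so $\kappa=\bk$. As $p\to0$, the numbers $\ell_a$ stay bounded and $Q_1(a)\propto1/\ell_a$ stays bounded away from zero. Then $d(1)\to-\infty$, so eventually $\kappa=1$. Uniqueness of the minimizer makes $1/\kappa$ continuous in $p$, and every intermediate value is taken.

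The relation to \cite{source} is simplest for $\alpha=2$ and invertible $P_{X|Y}$. Let $G=(WW^T)^{-1}$, with $W$ as in Remark~\ref{rem:local}. By \cite[Corollary~1]{source}, $V_n=b/\lambda_{\min}(G)^n$ when the budget is below a threshold depending on $n$. Since $\gamma_a=G_{aa}$, Theorem~\ref{thm:main} says that at a fixed budget the diagonal of $G$ takes the place of its spectrum.

\begin{remark}
The rate $R$ also holds for budgets $\epsilon_n\to0$ with $\log\epsilon_n=o(n)$. Indeed, replacing every posterior by $(1-t)P+tq_u$ multiplies the utility by $t^2$ and reduces the lift to at most $1+t(e^\epsilon-1)$.
\end{remark}
\begin{remark}
Condition (A2) cannot be omitted. Let $X=Y$ be uniform and $\alpha=3$. Then $g=h_{q_u}-1\ge-1$ satisfies $b\ge3\langle g^2\rangle+\langle g^3\rangle\ge2\langle g^2\rangle$. Hence $V_n\le b/2$, whereas the right side of \eqref{main} would be $\sqrt b$.
\end{remark}

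\subsection{R\'enyi-divergence privacy and average constraints}
As observed in \cite{source}, the constraint $D_\alpha(P_{\bX|U=u}\|P_{\bX})\le\eta$ is the same as \eqref{privacy} with $\epsilon=(\alpha-1)\eta/\alpha$. Theorem~\ref{thm:main} therefore holds for point-wise R\'enyi privacy with $b=e^{(\alpha-1)\eta}-1$. In the phase $\kappa=\bk$, it also solves the problem with an average constraint.

\begin{corollary}\label{cor:avg}
Suppose that $\alpha>2$, $\kappa=\bk$, and $d>0$, or that $\alpha=2$ and $\mu_*>1$. Let $\bar V_n$ be the optimum when \eqref{privacy} is relaxed to $\E\|h_{q_U}\|_\alpha^\alpha\le e^{\alpha\epsilon}$. Then $\bar V_n\sim V_n\sim b^{1/(\alpha-1)}R^n$.
\end{corollary}
\begin{proof}
The derivation of \eqref{average} uses only the relaxed constraint. With $T=q_U(\bY)$, H\"older's inequality with weights $\mu_y$ and exponents $\bk$ and $\alpha-1$ gives
\[
1+\chi^2(\bY;U)=\sum_y\frac{\mu_y}{\gamma_y}\E[T\ell_y\mid\bY=y]\le R(\bk)^n\bigl(\E[T^{\alpha-1}\ell_{\bY}^\alpha]\bigr)^{1/(\alpha-1)}.
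\]
In both cases $R(\bk)=R$. The matching lower bound follows from $\bar V_n\ge V_n$ and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Numerical examples}
\begin{example}[Additive noise]\label{ex:sym}
Let $Y$ be uniform on a finite cyclic group and let $X=Y+N$, where $N$ is independent of $Y$ and has a positive, nonuniform law. Then $\gamma_a$ is constant, and for $\alpha\ge2$,
\[
V_n\sim\biggl(\frac{e^{\alpha\epsilon}-1}{(\sum_jP_N(j)^\alpha)^n}\biggr)^{1/(\alpha-1)}.
\]
For binary noise with $P_N(1)=\frac14$ and $\alpha=2$, this is $b(8/5)^n$. The singular-value expression is $b4^n$. The spectral upper bound of \cite[Theorem~2]{wang} is eventually at least $2^{n-1}$, because $\sum_{j\ge n/2}\binom nj4^{-j}\to0$. The time-sharing lower bound in the same theorem is asymptotic to $b(8/5)^n$. Corollary~\ref{cor:avg} shows that this value is asymptotically exact and can be reached under the point-wise constraint.

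On $\mathbb Z_4$, compare the noise laws $(0.4,0.3,0.2,0.1)$ and $(0.4,0.3,0.1,0.2)$. The first gives an invertible leakage matrix, so perfect privacy allows no utility. Under the second, $\bY\bmod2$ is independent of $\bX$ and has utility $2^n-1$. Nevertheless, the two optima have ratio tending to one for every $\epsilon>0$ and every $\alpha$.
\end{example}

\begin{example}[Medical records]\label{ex:med}
The model of \cite[Example~1]{source} has
\[
P_Y=\tfrac1{181}[16,43,122]^T,\qquad
P_{X|Y}=\begin{bmatrix}0.85&0.10&0.15\\0.10&0.80&0.15\\0.05&0.10&0.70\end{bmatrix},\qquad\sigma_{\max}^2(W)\approx3.90.
\]
For $\alpha=2$, we find $\gamma\approx(0.323,0.523,0.787)$, $\kappa\approx1.86$, and $R\approx2.02$. The source is in the middle phase, so $V_n$ has order $n^{-1/(2\kappa)}R^n$, and randomized response is asymptotically optimal. A single feasible posterior can do exponentially better. For $t=(e^\epsilon-1)/\ell_y$, the posterior $(1-t)P+t\delta_y$ is feasible for large $n$. With $y$ constant and equal to the first letter, its $\chi^2$-divergence from $P$ grows at rate $1/\min_a\gamma_a\approx3.10$. The loss from $3.10$ to $2.02$ comes from the requirement that the posteriors average to $P$.

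For $\alpha=3$, we find $\kappa=\bk=2$, $d\approx0.14$, and $R\approx1.57$. Here $V_n\sim\sqrt{e^{3\epsilon}-1}\,R^n$, which is attained by Poisson lists.
\end{example}

\section{Conclusion}
We found the exact asymptotics of the $\chi^2$-utility of $n$ i.i.d.\ records that share one $\alpha$-lift budget. For regular sources, the answer depends only on $P_Y$ and on the $\alpha$-lifts of the unprotected letters, and it has three phases. The prefactor has a closed form except for lattice sources in the middle phase, where it is the periodic value of a packing problem. We have not determined the speed of convergence or treated irregular sources. The passage from the rate $R$ to the singular-value regime of \cite{source}, which takes place at exponentially small budgets, also remains open.

\end{document}
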